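# How Many Bins Does Subgroup Discovery Need? A Near-Linear Worst-Case Threshold for Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many exhaustive subgroup-discovery methods discretize numeric features before searching. With $n$ features, $O(n/\varepsilon)$ equal-frequency bins per feature reproduce every subgroup up to an $\varepsilon$-fraction of the data. We study whether better methods need fewer bins in the worst case. Fix constants $\eta,\varepsilon\in(0,1)$ and let $n$ grow.

First, $n^{1-\eta}$ bins per feature, chosen without the labels, can erase a perfect subgroup so thoroughly that no classifier on the bins exceeds normalized weighted relative accuracy $\varepsilon$.

Second, labels do not improve the exponent once there is noise. Unless $\mathcal{NP}=\mathcal{RP}$, no polynomial-time method with $n^{1-\eta}$ bins can guarantee to retain a subgroup of quality $\varepsilon$ whenever one of quality $1-\varepsilon$ exists. This holds even for datasets with $O(n)$ data objects and methods that return polynomially many candidate discretizations.

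Third, equal-frequency binning is nevertheless not optimal. For fixed $\varepsilon$, a randomized polynomial-time method that ignores the labels reproduces every subgroup up to an $\varepsilon$-fraction of the data with $o(n)$ bins. All three results rest on a connection between discretization and Ruzsa–Szemerédi graphs.

## 1 Introduction

**Motivation.** Subgroup discovery searches for a conjunction of bounds on features that singles out a class of interest. Bach [4] compared eight methods for this task on 27 datasets. The exhaustive methods *BSD* and *SD-Map* found worse subgroups than beam search, although their number of bins was tuned over ten values. He attributes this outcome to the discretization that both methods require. Discretization is also his suggested remedy when a MaxSAT encoding of the problem has too many variables.

Those experiments used equal-width bins, so one may hope that better preprocessing closes the gap. A discretization method could exploit dependencies between features, inspect the labels, and propose several candidates. If few well-chosen bins always sufficed, numeric subgroup discovery would reduce to a small discrete problem.

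**Problem statement.** We ask how many bins per feature are needed to preserve the best subgroup. The bins are fixed before the search. The search itself has unlimited time and may use any range of consecutive bins on any number of features. Thus, every loss in quality is due to the discretization.

**Related work.** Strategies for numeric features have been compared empirically [8, 17, 22]. Equal-frequency binning gives the linear guarantee stated above, and $O(\log(n)/\varepsilon)$ bins suffice for the uniform distribution on a cube [7]. We know of no earlier result that locates general data within this exponential gap. Known hardness results concern finding the best conjunction [10, 11] or minimizing the number of cuts that separate the classes [5, 19]. They do not settle our question, since a discretization can preserve a good subgroup without identifying it.

**Contributions.** We obtain three results, each for arbitrary constants $\eta,\varepsilon\in(0,1)$ and sufficiently many features.

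First, we give an unconditional lower bound for methods that ignore the labels (cf. Theorem 1). For some distribution, every discretization with $k^{1-\eta}$ bins erases some perfect subgroup with at most $k$ features. If $n\ge 2^k$, the bound becomes linear in $k$ and matches equal-frequency binning.

Second, as our main result, we extend the exponent to all polynomial-time methods, including those that read the labels (cf. Theorem 2). Assuming $\mathcal{NP}\ne\mathcal{RP}$, any such method with $n^{1-\eta}$ bins can reduce the optimal quality from $1-\varepsilon$ to below $\varepsilon$.

Third, we give a randomized polynomial-time method that preserves all subgroups up to error $\varepsilon$ with $o(n)$ bins (cf. Theorem 3). Hence, without a feature-cardinality constraint, neither lower bound can be raised to $\Omega(n)$.

**Outline.** Section 2 fixes notation, and Section 3 describes two baselines. Section 4 presents our results. Section 5 discusses related work, and Section 6 concludes. Appendix A contains the proofs.

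## 2 Fundamentals

### 2.1 Subgroups

**Data.** A data object consists of a feature vector $X\in\mathbb R^n$ and a label $y\in\{0,1\}$. We identify a dataset of $m$ data objects with the uniform distribution on them.

**Definition 1 (Subgroup).** A *subgroup* is a product $B=I_1\times\dots\times I_n$ of intervals. Feature $j$ is *selected* if $I_j\neq\mathbb R$.

**Quality.** As in [4], we use normalized weighted relative accuracy:
$$\operatorname{nWRAcc}(B)=\Pr[X\in B\mid y=1]-\Pr[X\in B\mid y=0]=\frac{\operatorname{Cov}(\mathbf 1_B(X),y)}{\operatorname{Var}(y)}.$$
The formula also applies to any binary classifier. A subgroup of quality 1 is *perfect*.

**Sampling.** Subgroups have VC dimension $2n$. Hence, with probability at least $1-2^{-n}$, a sample of size $O(n/\varepsilon^2)$ estimates the probabilities of all subgroups within $\varepsilon$ [26]. We call this the *VC bound*.

### 2.2 Discretization

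**Definition 2 (Discretization).** A *discretization with $b$ bins* partitions the real line into at most $b$ intervals for each feature. A *boundary* is a value at which two consecutive bins meet. A subgroup is *binned* if each of its intervals is a union of bins.

The *rounding* $B^+$ of a subgroup $B$ replaces each interval by the union of the bins it meets. It selects no additional features.

**Definition 3 (Faithful discretization).** A discretization is *$\varepsilon$-faithful for cardinality $k$* if $\Pr[X\in B^+\setminus B]\le\varepsilon$ for every subgroup $B$ with at most $k$ selected features. We omit the cardinality if $k=n$.

Rounding only adds data objects, so it then costs at most $\varepsilon/\Pr[y=0]$ in quality. If the discretization is $\varepsilon$-faithful for the distribution of the negative class, the cost is at most $\varepsilon$.

## 3 Baselines

### 3.1 Equal-Frequency Binning

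**Proposition 1 (Guarantee of equal-frequency binning).** Every distribution has a discretization with $O(k/\varepsilon)$ bins that is $\varepsilon$-faithful for cardinality $k$.

To see this folklore bound, let $q=\lceil 2k/\varepsilon\rceil$. Make each quantile of level $1/q,\dots,(q-1)/q$ a singleton bin, and let the gaps be the remaining bins. Each gap has probability at most $1/q$, and rounding adds at most one gap for each of at most $2k$ bounds.

Equal-frequency binning does need linearly many bins to be faithful. On the uniform cube, fewer than $n$ equally long bins round $[0,1-1/n]^n$, whose probability is at most $1/e$, to the whole cube.

### 3.2 Discretization by MORS

The baseline *MORS* [4] returns the bounding box of the positive data objects. This box is perfect whenever any subgroup is. Using its bounds as boundaries gives the following.

**Proposition 2 (Discretization without noise).** If a dataset has a perfect subgroup, one can compute in time $O(mn)$ a discretization with three bins that admits a perfect binned subgroup.

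Proposition 2 uses the labels and the absence of noise. Theorems 1 and 2 show what happens when either is removed.

## 4 The Number of Bins

We first describe the construction behind both lower bounds (cf. Section 4.1). We then treat methods without labels (cf. Section 4.2) and with labels (cf. Section 4.3). Finally, we present the sublinear method (cf. Section 4.4).

### 4.1 Concept

**Overview.** A subgroup is sensitive to discretization if it depends on many bounds, each of which must lie in a narrow window. One such subgroup is harmless, since we can add its bounds as boundaries. A lower bound therefore needs many sensitive subgroups that share the features and data objects but use different windows. The obstacle is that an upper bound inside one window also excludes all higher windows. Induced matchings confine this side effect to a small part of the data.

**Definition 4 (Design).** An *$\alpha$-design* is a bipartite graph between *clusters* $x\in\{1,\dots,s\}$ and $t$ *targets* $i$, together with a partition of its edges into matchings $M_1,\dots,M_r$, some possibly empty, such that:

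- each target is adjacent to at least $(1-\alpha)s$ clusters;
- each matching is *induced*, i.e., if $(x,i)$ and $(x',i')$ are distinct edges of $M_j$, then $(x,i')$ is not an edge.

Alon, Moitra, and Sudakov [1] showed that nearly complete graphs can consist of surprisingly few induced matchings. We need the following form of their result (cf. Appendix A.1 for their construction).

**Proposition 3 (Existence of designs [1]).** Fix $\alpha,\zeta\in(0,1)$. For every sufficiently large $r$, one can construct in time polynomial in $r$ an $\alpha$-design with $r$ matchings, $r^{1-\zeta}\le s\le r$, and $s/4\le t\le s$. Moreover, $t$ is a power of two and each matching has at most $\alpha s$ edges.

**Layout.** We turn each matching into a feature. A data object belongs to a cluster $x$ and carries a *payload* $u_i\in[0,1]$ for each target $i$. Its feature values are
$$X_j=\begin{cases}2x+u_i&\text{if }(x,i)\in M_j,\\ 0&\text{if }M_j\text{ does not cover }x.\end{cases}\tag{1}$$
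The *window* of an edge $(x,i)\in M_j$ is the interval $[2x,2x+1]$ of Feature $j$. This layout has two properties.

**(L1)** The windows of each feature are disjoint. Within Cluster $x$, the payload $u_i$ affects only the feature of the edge $(x,i)$, if this edge exists.

**(L2)** Fix a target $i$ and $\theta\in[0,1]$. For each edge $(x,i)\in M_j$, impose the bound $X_j\le 2x+\theta$. A data object in a cluster adjacent to $i$ satisfies all these bounds if and only if $u_i\le\theta$.

For (L2), consider two clusters $x\ne x'$ adjacent to $i$. The matching containing $(x',i)$ is induced, so it does not cover $x$. The corresponding feature is therefore zero throughout Cluster $x$.

### 4.2 Discretization Without Labels

A method that ignores the labels must serve all targets at once. There are nearly $st$ windows but fewer than $rb$ boundaries on the layout's features. This imbalance yields our first result (cf. Appendix A.2 for the proof).

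**Theorem 1 (Lower bound without labels).** Fix $\eta,\varepsilon\in(0,1)$, let $k$ be sufficiently large, and let $n\ge k$. Put $G=k^{1-\eta}$. If $n\ge2^k$, one may instead put $G=\varepsilon^2k/200$.

There is a distribution on $\mathbb R^n$ with the following property. For every discretization with $b$ bins, there is a subgroup $B$ with at most $k$ selected features and probability in $[1/4,3/4]$ such that, for the labels $y=\mathbf 1_B(X)$, every classifier that sees only the bins has
$$\operatorname{nWRAcc}\le\begin{cases}\varepsilon&\text{if }b\le G,\\[2pt] 1-\dfrac{G}{100\,b}&\text{if }b>G.\end{cases}$$

Here $B$ itself is perfect. For such class frequencies, Proposition 1 loses $O(k/b)$. Thus, its trade-off is optimal up to a factor $k^{o(1)}$, and up to a constant factor if $n\ge2^k$. Since the theorem covers all classifiers, it also applies to rule lists and tree ensembles built on bins fixed without the labels.

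### 4.3 Discretization With Labels

For given labels, three bins per feature always suffice in principle: take the bounds of an optimal subgroup. Any lower bound must therefore be computational (cf. Appendix A.3 for the proof).

**Theorem 2 (Lower bound with labels).** For all $\eta,\varepsilon\in(0,1)$, there is a constant $C$ such that, unless $\mathcal{NP}=\mathcal{RP}$, no randomized polynomial-time algorithm solves the following task for all sufficiently large $n$.

- *Input:* A labeled dataset with $n$ features, at most $Cn$ data objects, and equally large classes, in which some subgroup has $\operatorname{nWRAcc}\ge1-\varepsilon$.
- *Output:* A list of discretizations, each with at most $n^{1-\eta}$ bins. With probability at least $1/2$, one of them must admit a binned subgroup with $\operatorname{nWRAcc}\ge\varepsilon$.

The proof assigns an instance of an $\mathcal{NP}$-hard problem to each target. Only windows of satisfiable instances contribute noticeably to subgroup quality. A successful discretization must concentrate boundaries on these windows, which reveals enough information to reconstruct a satisfying assignment. The reduction never has to find the good binned subgroup.

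The theorem covers any polynomial-time tuning that produces a list of candidates. Since $m=O(n)$, it also rules out $m^{1-\eta}$ bins, although $m$ bins keep every feature value. For the MaxSAT encoding in [4], which has two bound variables per feature value, efficient discretization thus cannot safely reduce their number to $n^{2-\eta}$ by using $O(n^{1-\eta})$ values per feature.

### 4.4 Discretization With Sublinearly Many Bins

**Overview.** We now run the argument in reverse. If rounding changes a subgroup substantially, we obtain a large structure resembling an induced matching. Such structures cannot be spread over a constant fraction of all possible boundaries. We show that the same holds for a semidefinite relaxation, which lets us locate the relevant boundaries efficiently.

**Conflicts.** Take a sample of $m$ data objects. Each feature defines two linear orders on it, one with large values on top and one with small values on top. Ties are broken arbitrarily. We consider *pairs* $(x,j)$ of a data object and an order. Distinct pairs $(x,j)$ and $(x',j')$ *conflict* if $x=x'$, if $x'$ is above $x$ in Order $j$, or if $x$ is above $x'$ in Order $j'$. In particular, any two pairs with the same order conflict.

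**Definition 5 (Relaxation).** Let $\mathcal A$ be the set of vectors $a$, indexed by pairs, for which there are a unit vector $v_0$ and vectors $v_e$ satisfying
$$a_e=\|v_e\|^2=\langle v_0,v_e\rangle,\qquad \langle v_e,v_f\rangle\ge0,\qquad \langle v_e,v_f\rangle=0\ \text{ if $e$ and $f$ conflict}.$$

This is the theta relaxation of Lovász [21] with the nonnegativity constraints of Schrijver [24]. The set $\mathcal A$ is compact and convex, and it contains the indicator vector of every conflict-free set. Each of its elements is concentrated on few pairs per order (cf. Appendix A.4 for the proof).

**Proposition 4 (Concentration of the relaxation).** Fix $\gamma,\delta\in(0,1)$. Suppose that $m$ is sufficiently large and that there are at most $m$ orders. For each $a\in\mathcal A$, there is a set $F$ with at most $3\gamma m$ pairs per order such that $\sum_{e\notin F}a_e\le\delta m$.

**Algorithm 1 (Sublinear discretization).** The parameters are $\varepsilon,\gamma\in(0,1)$. Put $\delta=\gamma\varepsilon/32$.

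1. Sample $m=\Theta(n/\varepsilon^2)$ unlabeled data objects, with $m\ge2n$ and enough for the VC bound with error $\varepsilon/4$.
2. Minimize $\max_{a\in\mathcal A}\sum_e a_e(1-g_e)$ up to additive error $\delta m$, subject to $g_e\in[0,1]$ and $\sum_x g_{x,j}\le3\gamma m$ for every order $j$.
3. Mark each pair with $g_e\ge1/2$. Also mark every $\lceil1/\gamma\rceil$-th position of each order.
4. Make the feature value of each marked pair a singleton bin. The gaps form the remaining bins.

Step 2 minimizes a convex function that semidefinite programming can evaluate, so it takes polynomial time [18]. We obtain the following guarantee (cf. Appendix A.5 for the proof).

**Theorem 3 (Sublinear upper bound).** Fix $\varepsilon,\beta\in(0,1)$. For a suitable constant $\gamma$, all sufficiently large $n$, and every distribution on $\mathbb R^n$, Algorithm 1 runs in polynomial time and returns a discretization with at most $\beta n$ bins. With probability at least $1-2^{-n}$, this discretization is $\varepsilon$-faithful.

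The required size of $n$ comes from a regularity argument and is enormous. Theorem 3 concerns the asymptotic threshold and is not a practical recommendation.

## 5 Related Work

### 5.1 Discretization

**Methods.** Classical methods range from equal-frequency binning to entropy-based cuts [8, 9]. In subgroup discovery, Grosskreutz and Rüping [17] show that common discretization strategies can produce suboptimal subgroups, and Meeng and Knobbe [22] compare many strategies experimentally. Our lower bounds apply to all methods of the stated kind.

**Guarantees.** Doerr, Gnewuch, and Srivastav [7] construct grids with $O(\log(n)/\varepsilon)$ values per coordinate that approximate anchored boxes under the uniform distribution. Theorem 1 shows that dependent features can require exponentially more values. The optimal-discretization problem [5, 19] asks for few cuts after which no cell contains both classes. That objective does not require a class to remain describable by one conjunction.

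### 5.2 Other Fields

**Hardness.** We use the hardness of agnostically learning conjunctions, due to Feldman [10] and strengthened in [11], as a black box. Packing many hard instances into one by means of Behrend-type graphs goes back to Dell and van Melkebeek [6]. Recovering a witness from partial information about its encoding appears in [13, 20], and the use of extractors as codes in [25].

**Induced matchings.** Ruzsa and Szemerédi [23] proved that a graph consisting of linearly many induced matchings has vanishing density. Alon, Moitra, and Sudakov [1] showed that slightly more matchings allow density close to one. Our upper and lower bounds mirror these two facts. Such graphs also govern sparsifiers for matchings [14], for which Assadi, Behnezhad, Khanna, and Li [3] obtained savings through the regularity lemma. Our proof of Proposition 4 adapts the spectral proof of that lemma [12, 27] to the vectors of a semidefinite program.

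## 6 Conclusions and Future Work

### 6.1 Conclusions

For constant error, the worst-case number of bins needed without labels is $o(n)$ but $n^{1-o(1)}$. Assuming $\mathcal{NP}\neq\mathcal{RP}$, polynomial-time methods with labels cannot achieve a smaller exponent either. Below this exponent, a nearly perfect subgroup can disappear almost entirely. Thus, no efficient preprocessing into few bins makes a discrete exhaustive search reliable on all numeric data.

### 6.2 Future Work

**Lower-order terms.** We did not determine the factor $n^{o(1)}$ between the bounds. The analogous gap for Ruzsa–Szemerédi graphs is long-standing.

**Restricted data.** Our hard datasets have strongly dependent features. Measures of dependence that interpolate between logarithmically and almost linearly many bins could explain when few bins suffice in practice.

**Dynamic discretization.** Our lower bounds do not cover an exhaustive search that chooses new bins at each node of an exponentially large search tree.

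## A Appendix: Proofs

### A.1 Proof of Proposition 3

We follow [1]. Choose an integer $p$ with $(30p)^{1-\zeta/2}\le p$, and let $d$ be maximal with $(30p)^d\le r$. Clusters and targets are copies of $\{1,\dots,p\}^d$. Thus, $s=p^d\ge(r/(30p))^{1-\zeta/2}\ge r^{1-\zeta}$ for large $r$.

Let $\mu$ be the mean of $\|x-i\|^2$ over all $(x,i)$. Make $(x,i)$ an edge if $\bigl|\|x-i\|^2-\mu\bigr|\le d$. By Hoeffding's inequality, the fraction of non-edges is at most $2\exp(-2d/p^4)$, which is at most $\alpha^2/4$ for large $r$.

The number of integer vectors of squared length at most $2d$ is at most
$$e^{2d}\Bigl(\sum_{z\in\mathbb Z}e^{-z^2}\Bigr)^d\le15^d.$$
Hence, a greedy coloring of the clusters with $15^d$ colors ensures that distinct clusters of the same color have squared distance greater than $2d$. Group the edges $(x,i)$ by the sum $x+i$ and the color of $x$. There are at most $(30p)^d\le r$ groups.

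Let $(x,i)$ and $(x',i')$ be distinct edges of one group. Then $x\ne x'$ and $i\ne i'$. Since $x+i=x'+i'$, the parallelogram law gives
$$\|x-i'\|^2=\tfrac12\bigl(\|x-i\|^2+\|x'-i'\|^2\bigr)-\|x-x'\|^2<\mu-d.$$
Thus, each group is an induced matching. A group of size $h$ accounts for $h(h-1)$ non-edges, so $h\le\alpha s/2+1\le\alpha s$.

Finally, at most $\alpha s/4$ targets have more than $\alpha s$ non-neighbors. Among the others, keep a set whose size is a power of two and at least $s/4$. ∎

### A.2 Proof of Theorem 1

**Designs.** Put $\alpha=\varepsilon/10$. We choose an $\alpha$-design for which $\Gamma=st/r$ satisfies $\alpha\Gamma\ge G$.

For $G=k^{1-\eta}$, use Proposition 3 with $r=\lfloor k/2\rfloor$ and $\zeta=\eta/4$. Then $\Gamma\ge r^{1-\eta/2}/4$, which suffices for large $k$. Also, $r+t\le k$.

For $n\ge2^k$, put $s=k-1$ and $h=\lfloor\alpha s\rfloor$. The targets are the $h$-element sets $A$ of clusters, and $(x,A)$ is an edge if $x\notin A$. Group the edges by $A\cup\{x\}$. If $(x,A)$ and $(x',A')$ are distinct edges of one group, then $x\ne x'$ and $x\in A'$, so the groups are induced matchings. Here $t=\binom sh$ and $r=\binom s{h+1}$. Thus, $r+t\le n$ and $\Gamma=s(h+1)/(s-h)\ge\alpha s$, which gives $\alpha\Gamma\ge\varepsilon^2k/200$.

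**Distribution.** Choose the cluster uniformly and the payloads independently and uniformly from $[0,1]$. Use the features from Equation (1). For each target $i$, add a binary feature indicating whether the cluster is adjacent to $i$. Pad with constant features.

By (L2), the event
$$B_{i,\theta}=\{x\text{ is adjacent to }i\text{ and }u_i\le\theta\}$$
is described by a subgroup with at most $s+1\le k$ selected features. For $\theta\in[1/3,2/3]$, its probability lies in $[1/4,3/4]$.

Fix a discretization with $b$ bins, and let $c_e$ count the boundaries in the window of Edge $e$. By (L1), $\sum_ec_e\le rb$.

**Case $b\le G$.** Call Cluster $x$ *exposed* for Target $i$ if $(x,i)$ is not an edge or $c_{(x,i)}>0$. By averaging, some target $i$ has an exposed fraction of at most $\alpha+b/\Gamma\le2\alpha$. Label the data by $B_{i,1/2}$.

Define $y'=y$ on unexposed clusters, and let $y'$ be a fresh fair coin on exposed ones. By (L1), the bins do not depend on $u_i$ in an unexposed cluster. Hence, $y'$ is independent of the bins. Every binary classifier $f$ on the bins therefore satisfies
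$$\operatorname{Cov}(f,y)=\operatorname{Cov}(f,y-y')\le\Pr[y\ne y']\le2\alpha.$$
Since $\Pr[y=1]\in[0.45,0.5]$, we have $\operatorname{Var}(y)\ge1/5$. Thus, $\operatorname{nWRAcc}(f)\le10\alpha=\varepsilon$.

**Case $b>G$.** Choose $i$ uniformly and $\theta$ uniformly from $[1/3,2/3]$. For an edge $e=(x,i)$, let $D_e$ be the distance from $2x+\theta$ to the nearest boundary or endpoint of its window.

Given Cluster $x$ and all other payloads, the bins are constant for $u_i\in(\theta-D_e,\theta+D_e)$. Hence, every classifier on the bins misclassifies $B_{i,\theta}$ with probability at least $\frac1s\sum_{e=(x,i)}D_e$.

With probability at least $1/2$ over $\theta$, we have $D_e\ge1/(12(c_e+1))$. Let $E$ be the edge set, so $\frac34st\le|E|\le st$. By the Cauchy–Schwarz inequality, the expected lower bound on the error is at least
$$\frac1{st}\sum_{e\in E}\frac1{24(c_e+1)}\ \ge\ \frac{|E|^2}{24\,st\,(|E|+rb)}\ \ge\ \frac{9}{384\,(1+b/\Gamma)}\ \ge\ \frac{G}{100\,b}.$$
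Fix $i$ and $\theta$ attaining this bound. The claim follows because $1-\operatorname{nWRAcc}$ is the sum of the two class-conditional error rates, which is at least the error probability. ∎

### A.3 Proof of Theorem 2

We use three published results.

**(F1) Conjunctions [10, 11].** For each constant $\sigma>0$, a polynomial-time reduction maps a Boolean formula to an explicitly given distribution of labeled Boolean examples. If the formula is satisfiable, some conjunction of literals has accuracy at least $1-\sigma$. Otherwise, every conjunction of literals, including both constant functions, has accuracy at most $1/2+\sigma$.

**(F2) Unique solutions [28].** If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every uniquely satisfiable formula, then $\mathcal{NP}=\mathcal{RP}$.

**(F3) Extractors [15].** Fix $\alpha>0$. For each $N$, there is $R\le N^{O(1)}$ such that, for every power of two $t$ with $t^2\le2^N$, there is a map
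$$\operatorname{Ext}:\{0,1\}^N\times\{1,\dots,R\}\to\{1,\dots,t\},$$
computable in time $N^{O(1)}$, with the following property. If $w$ is uniform on at least $t^2$ strings and $\rho$ is uniform and independent of $w$, then $\operatorname{Ext}(w,\rho)$ is within total variation distance $\alpha$ of uniform. Consequently, for every set $L$ of at most $\alpha t$ values, fewer than $t^2$ strings $w$ satisfy
$$\Pr_\rho[\operatorname{Ext}(w,\rho)\in L]>2\alpha.\tag{2}$$

Put $\alpha=\varepsilon/10$ throughout.

**Step 1: A gap that survives products.** For distributions $P,Q$ on $\{0,1\}^\ell$ and a set $T$ of coordinates, write $p(T)=\Pr_P[z_T=0]$ and $q(T)=\Pr_Q[z_T=0]$. We map each formula in polynomial time to a pair $(P,Q)$ such that
$$\begin{aligned}\text{satisfiable}&\ \Longrightarrow\ p(T)-q(T)\ge1-2\alpha&&\text{for some }T,\\ \text{unsatisfiable}&\ \Longrightarrow\ p(T)\le\alpha+(1-\alpha)\,q(T)&&\text{for all }T.\end{aligned}\tag{3}$$

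Apply (F1) with $\sigma=\alpha/4$. If the frequency of the positive class differs from $1/2$ by more than $\sigma$, the formula is satisfiable. In that case, let $P$ and $Q$ be concentrated on the all-zeros and all-ones vectors, respectively.

Otherwise, introduce one coordinate per literal, equal to 1 when the literal is false. Let $P_0$ and $Q$ be the distributions of the positive and negative examples. The conjunction of the literals in $T$ has accuracy within $\sigma$ of $(1+p_0(T)-q(T))/2$. Hence, $\max_T(p_0(T)-q(T))$ is at least $1-\alpha$ for satisfiable formulas and at most $\alpha$ for unsatisfiable ones.

Let $P$ output the all-ones vector with probability $\alpha$ and a sample from $P_0$ otherwise. The first line of (3) follows. For the second line, a nonempty $T$ has $p(T)=(1-\alpha)p_0(T)\le(1-\alpha)(q(T)+\alpha)$, and the empty set gives equality. Padding with coordinates that are always zero preserves (3).

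For $q,q'\in[0,1]$, we have
$$\bigl(\alpha+(1-\alpha)q\bigr)\bigl(\alpha+(1-\alpha)q'\bigr)=\alpha+(1-\alpha)qq'-\alpha(1-\alpha)(1-q)(1-q').$$
By induction, probabilities with $p_i\le\alpha+(1-\alpha)q_i$ for all $i$ therefore satisfy
$$\prod_ip_i-\prod_iq_i\le\alpha.\tag{4}$$

**Step 2: Combining formulas.** Take a design from Proposition 3 with $\zeta=\eta/4$. Suppose we have a formula $\varphi_{\rho,i}$ for each *block* $\rho\in\{1,\dots,R\}$ and each target $i$. Let $(P_{\rho,i},Q_{\rho,i})$ be the pairs from Step 1, padded to $\ell$ coordinates.

To generate a data object, choose the label $y$, the block $\rho$, and the cluster $x$ independently and uniformly. For each target $i$, independently draw $z^i$ from $P_{\rho,i}$ if $y=1$ and from $Q_{\rho,i}$ otherwise.

There are $n=Rr\ell$ features, indexed by a block, a matching, and a coordinate. Feature $(\rho,j,c)$ equals $2x+z^i_c$ if $(x,i)\in M_j$. All other features, including those of other blocks, are zero. Thus, each block contains $\ell$ copies of the layout. The quality of a subgroup is the average of its qualities conditional on $(\rho,x)$.

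In Steps 3 and 4, assume that each block $\rho$ has exactly one satisfiable formula, with target $i_\rho$.

**Step 3: A nearly perfect subgroup exists.** Let $T_\rho$ satisfy the first line of (3) for $\varphi_{\rho,i_\rho}$. For each block $\rho$, each edge $(x,i_\rho)\in M_j$, and each $c\in T_\rho$, bound Feature $(\rho,j,c)$ from above by $2x$.

By (L2), the conditional quality is at least $1-2\alpha$ whenever $x$ is adjacent to $i_\rho$. It is at least $-1$ otherwise. The overall quality is therefore at least $(1-\alpha)(1-2\alpha)-\alpha\ge1-4\alpha$.

**Step 4: Good discretizations reveal the satisfiable formulas.** Fix a discretization with $b$ bins. Let $W_{\rho,i}$ count the boundaries that lie in windows of edges of Target $i$, over all features of Block $\rho$. By (L1), $\sum_{\rho,i}W_{\rho,i}\le nb$. Hence, the set
$$L=\{i:\ W_{\rho,i}\ge\alpha s\text{ for some }\rho\}$$
has at most $nb/(\alpha s)$ elements, and we can compute it from the discretization. We claim that every binned subgroup $B$ satisfies
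$$\operatorname{nWRAcc}(B)\le2\alpha+\Pr_\rho[i_\rho\in L].\tag{5}$$

Suppose first that some interval of $B$ does not contain zero. Then $B$ meets only clusters covered by one matching, so its quality is at most $\alpha$.

Otherwise, every interval of $B$ acts as an upper bound, because all feature values are nonnegative. Fix $(\rho,x)$. If some feature covering this cluster excludes the value $2x$, then $B$ misses the cluster, and the conditional quality is zero. If not, membership in $B$ is equivalent to
$$z^i_{T_i}=0\quad\text{for all targets }i\text{ adjacent to }x.$$
Here $T_i$ consists of the coordinates whose interval contains $2x$ but not $2x+1$. Each element of $T_i$ requires a boundary in a window of $(x,i)$.

If Block $\rho$ has no boundary in a window of $(x,i_\rho)$, only unsatisfiable formulas impose conditions. The vectors $z^i$ are independent given the label, so (3) and (4) bound the conditional quality by $\alpha$. At most $W_{\rho,i_\rho}$ clusters of Block $\rho$ escape this bound. Thus, a block with $i_\rho\notin L$ contributes at most $2\alpha$, and any other block contributes at most 1. This proves (5).

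**Step 5: Recovering a satisfying assignment.** Suppose that the algorithm in the theorem exists. Let $\varphi$ be a uniquely satisfiable formula of sufficiently large length $N$. We pad shorter bit strings with zeros to length $N$ before applying $\operatorname{Ext}$.

For $h=1,2,\dots$, we compute a list of polynomial size that contains the first $h$ bits $w^*$ of the satisfying assignment. We start with the list containing the empty string. In Round $h$, let $\varphi_{\rho,i}$ state that $\varphi$ holds and that its first $h$ variables, read as a string $w$, satisfy $\operatorname{Ext}(w,\rho)=i$. Each block has exactly one satisfiable formula, namely the one with $i_\rho=\operatorname{Ext}(w^*,\rho)$.

Both $R$ and $\ell$ are bounded by polynomials in $N$ that do not depend on $t$, and we may assume $\ell\ge N$. Choose
$$r=\bigl\lceil(4R^2\ell^2/\alpha^2)^{2/\eta}\bigr\rceil.$$
Then $n$ and $t$ are polynomial in $N$, so (F3) applies. For $b\le n^{1-\eta}$, we have
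$$nb\le R^2\ell^2r^{2-\eta}\le\tfrac14\alpha^2r^{2-\eta/2}\le\alpha^2st,$$
and therefore $|L|\le\alpha t$.

Sample $O(n/\alpha^2)$ data objects from each class of the distribution in Step 2, equally many from both. This determines the constant $C$. By the VC bound, with probability at least $1/2$, all subgroups have sample quality within $\alpha$ of their true quality. By Step 3, the sample is then a valid input.

Run the assumed algorithm for its polynomial time bound, and discard discretizations with too many bins. With probability at least $1/4$ overall, one remaining discretization admits a binned subgroup of true quality at least $\varepsilon-\alpha=9\alpha$. By (5), $w^*$ satisfies (2) for the set $L$ of this discretization.

Repeat the sampling and the run $N$ times. Extend each string of the previous list by one bit in both ways. Keep an extension if it satisfies (2) for at least one returned discretization. By (F3), each of the polynomially many discretizations accepts fewer than $t^2$ strings. Thus, the list size is bounded by one polynomial in all rounds.

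The correct prefix is lost in some round with probability at most $N(3/4)^N$. After the last round, we test all listed assignments. By (F2), $\mathcal{NP}=\mathcal{RP}$. ∎

### A.4 Proof of Proposition 4

Let $v_0$ and $v_e$ represent $a$. If $u$ is a sum of vectors $v_e$ over mutually conflicting pairs, then $\|u\|^2=\langle v_0,u\rangle$, so $\|u\|\le1$. In particular, $w_x=\sum_jv_{x,j}$ has norm at most 1. Its summands are orthogonal, so changing their signs preserves the norm. Hence, every vector $z$ satisfies
$$\sum_j|\langle v_{x,j},z\rangle|\le\|z\|.\tag{6}$$
For a set $T$ of data objects, $\bar w_T$ denotes the average of $w_x$ over $T$. We use the same notation for other vectors.

**Step 1: Decomposing the vectors.** Put $\tau=\gamma\delta^2/5$. The operator $\frac1m\sum_xw_xw_x^{\top}$ has trace at most 1. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, padded with zeros, therefore satisfy $\lambda_i\le1/i$.

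For an integer $d$, put $K=(5/\tau)^d$ and $d'=\lceil4K^3/(\gamma\tau)^2\rceil$. Start with $d=1$ and repeatedly replace $d$ by $d'$. Within $\lceil\tau^{-2}\rceil$ steps, we reach a value with $\sum_{d<i\le d'}\lambda_i\le\tau^2$. The resulting $K$ is bounded in terms of $\gamma$ and $\delta$, so we may assume $K\le\gamma m$.

Split each $w_x$ into its projections onto the eigenvectors with $i\le d$, with $d<i\le d'$, and with $i>d'$. The $d$-dimensional unit ball can be covered by at most $K$ sets of diameter $\tau$. Partition the data objects accordingly by their first projections. For $x$ in a part $S$, write
$$w_x=c_S+z_x+h_x,$$
where $c_S$ is the first projection of a fixed member of $S$ and $h_x$ is the third projection of $w_x$. The second projections have mean squared norm at most $\tau^2$, so
$$\sum_x\|z_x\|\le2\tau m.\tag{7}$$

For every unit vector $u$ and nonempty set $T$, we have $\langle u,\bar h_T\rangle^2\le|T|^{-1}\sum_x\langle u,h_x\rangle^2\le m/(d'|T|)$. Consequently,
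$$|T|\ge\gamma^2m/K\quad\Longrightarrow\quad\|\bar h_T\|\le\tau/(2K).\tag{8}$$

**Step 2: Choosing $F$.** For a part $S$ and an order $j$, let $T(S,j)$ consist of the top $\lceil\gamma|S|\rceil$ members of $S$. Put $(x,j)$ with $x\in S$ into $F$ if $x\in T(S,j)$ or $|S|<\gamma m/K$. Each order contributes at most $2\gamma m+K\le3\gamma m$ pairs. We now bound
$$\Sigma=\sum_S\ \sum_{x\in S}\ \sum_{j:\,(x,j)\notin F}\langle v_{x,j},\bar w_S\rangle$$
from both sides.

**Step 3: Upper bound.** Let $x\in S$, $(x,j)\notin F$, and $T=T(S,j)$. Every member of $T$ lies above $x$ in Order $j$, so $v_{x,j}$ is orthogonal to $\bar w_T$. Thus,
$$\langle v_{x,j},\bar w_S\rangle=\langle v_{x,j},\bar z_S-\bar z_T\rangle+\langle v_{x,j},\bar h_S-\bar h_T\rangle.$$

The first term is at most $\frac{2}{\gamma|S|}\sum_{x'\in S}|\langle v_{x,j},z_{x'}\rangle|$. Sum over $j$ using (6), and then over $x$ and $S$ using (7). The total is at most $4\tau m/\gamma$.

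For the second term, fix $S$ and $j$ and sum over $x$. These pairs conflict mutually, so their vectors sum to a vector of norm at most 1. Both $S$ and $T$ are large enough for (8), so the contribution is at most $\tau/K$. There are at most $K$ parts and $m$ orders. Altogether,
$$\Sigma\le4\tau m/\gamma+\tau m\le\delta^2m.$$

**Step 4: Lower bound.** Let $u_S$ be the sum of all $v_{x,j}$ with $x\in S$ and $(x,j)\notin F$. Since all inner products between the vectors $v_e$ are nonnegative, $\langle u_S,\bar w_S\rangle\ge\|u_S\|^2/|S|$. By the Cauchy–Schwarz inequality,
$$\Sigma\ \ge\ \sum_S\frac{\langle v_0,u_S\rangle^2}{|S|}\ \ge\ \frac1m\Bigl(\sum_{e\notin F}a_e\Bigr)^2.$$
Together with Step 3, this proves the proposition. ∎

### A.5 Proof of Theorem 3

**Number of bins.** Each order has at most $6\gamma m+\gamma m$ marked pairs. Hence, each feature has at most $28\gamma m+1$ bins. Since $m=O(n/\varepsilon^2)$, a sufficiently small constant $\gamma$ makes this at most $\beta n$ for large $n$.

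**Value of the convex program.** For each $a\in\mathcal A$, the indicator of the set $F$ from Proposition 4 is a feasible $g$ with $\sum_ea_e(1-g_e)\le\delta m$. Both feasible sets are compact and convex, and the objective is affine in each argument. By the minimax theorem, the optimum in Step 2 of Algorithm 1 is at most $\delta m$.

The computed $g$ therefore has value at most $2\delta m$. Unmarked pairs have $1-g_e>1/2$. Hence, every conflict-free set of unmarked pairs has at most $4\delta m$ elements.

**Rounding on the sample.** Fix a nonempty subgroup $B$, and let $Y$ be the set of sampled data objects in $B^+\setminus B$. Each bound of $B$ corresponds to an order in which the violators of this bound form a top segment.

If a violator is marked in that order, its singleton bin misses the interval of $B$. Then $B^+$ excludes this violator and every data object above it. Thus, the members of $Y$ that violate a given bound lie in one run of unmarked positions. There are fewer than $q=\lceil1/\gamma\rceil$ of them.

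For each $x\in Y$, choose a violated bound, and let $j(x)$ be its order. The pair $(x,j(x))$ is unmarked. Any member of $Y$ above $x$ in this order violates the same bound. Hence, the conflict graph on these $|Y|$ pairs has at most $(q-1)|Y|$ edges. By Turán's theorem [2], it has an independent set of size at least $|Y|/(2q)$. Therefore,
$$|Y|\le8q\delta m\le16\delta m/\gamma=\varepsilon m/2.$$

**Rounding on the distribution.** With probability at least $1-2^{-n}$, the sample estimates the probabilities of all subgroups within $\varepsilon/4$. In that case, simultaneously for all $B$,
$$\Pr[X\in B^+\setminus B]=\Pr[X\in B^+]-\Pr[X\in B]\le|Y|/m+\varepsilon/2\le\varepsilon.\qquad∎$$
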